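# The exact order of the Gaussian approximation error for the Mann-Kendall tau of autocorrelated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mann-Kendall tests for autocorrelated series replace the distribution of the normalized tau by a Gaussian. Gamot, Thibeau-Sutre and Van Dooren showed that this approximation fails along upsampling sequences of AR(1) and simple moving average (SMA) processes, and asked for Berry-Esseen bounds. We find the exact order of the error for every series length and all parameter values. Consider a Gaussian moving average with a nonnegative log-concave filter, and let $\ell$ be the sum of its autocorrelations. For a series of length $n$, the Kolmogorov distance between the normalized tau and the Gaussian lies between two absolute constants times $\min(1,\ell/n)$. In particular, for an ARMA process with autoregressive parameter $k_n\ge0$ and averaging window $q_n$, asymptotic normality holds if and only if $n(1-k_n)\to\infty$ and $q_n/n\to0$. We also prove an explicit Edgeworth expansion with remainder $O((\ell/n)^{3/2-\varepsilon})$, uniformly over the class, and show that its correction term always has the same sign. Finally, we observe that the two thresholds previously found by simulation, for AR(1) and for SMA processes, both correspond to $n/\ell\approx9$.

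## 1. Introduction

The Mann-Kendall tau [Man45] measures monotonic trend by comparing all pairs of observations in a time series. When the observations are autocorrelated, the usual tests correct its variance and keep Gaussian critical values [HR98, YW04]. For a fixed, absolutely regular process with summable mixing coefficients, a central limit theorem supports this practice [RT24]. That theorem does not say how long a strongly autocorrelated series has to be, and for short series the distribution can be far from Gaussian [Ham09].

Gamot, Thibeau-Sutre and Van Dooren [GTV25] studied this question by letting the process vary with the length $n$. They treated AR(1) processes with $k_n^{n-1}\to k_{\rm tot}\in(0,1)$ and SMA processes for which $q_n/n$ has a positive limit. In both cases they proved that the variance of tau has a positive limit. Since tau is bounded, this excludes asymptotic normality. Their simulations suggest that the same scalings govern the quality of the approximation, and they left Berry-Esseen bounds as an open problem.

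General results give only part of the answer. Berry-Esseen bounds for statistics of weakly dependent data [BGT97, WH26, JW26] reach at best the order $n^{-1/2}$, with constants that depend on the process. For SMA processes, bounds based on dependency graphs [FMN16, JL22] give $O(\sqrt{q/n})$ once the order of the variance is known. For independent data, Edgeworth expansions are available for tau [Pra76, Alb78] and for symmetric U-statistics [BGZ86]. We know of no such expansion for the Mann-Kendall tau under autocorrelation, and of no lower bound on the error for autocorrelated data in the regime where it tends to zero.

We show that the error has exact order $\min(1,\ell/n)$, where $\ell$ is the correlation length. For SMA processes this is $\min(1,q/n)$, the square of the dependency graph bound. Section 2 describes the processes, which include the whole ARMA family of [GTV25]. Section 3 states the Edgeworth expansion, the two-sided bound and the resulting criterion for normality. Section 4 draws consequences for trend tests.

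## 2. Assumptions and examples

For $n\ge2$, write $\operatorname{avg}$ for the average over the pairs $1\le i<j\le n$, and set
$$\tau_n=\operatorname{avg}\,\operatorname{sgn}(X_j-X_i),\qquad \sigma_n^2=\mathbb V(\tau_n),\qquad \Delta_n=\sup_{x\in\mathbb R}\big|\mathbb P(\tau_n/\sigma_n\le x)-\Phi(x)\big|.$$
Here $\Phi$ is the standard Gaussian distribution function, and $\varphi$ will denote its density.

**Assumption 1 (Nonnegative Gaussian filter).** We have $X_i=\sum_{j\in\mathbb Z}a_j\epsilon_{i-j}$, where the $\epsilon_j$ are independent $\mathcal N(0,1)$ variables, $a_j\ge0$, $\sum a_j<\infty$ and $\sum a_j^2=1$.

There are then almost surely no ties, and $\tau_n$ is symmetric about $0$. With $\rho_d=\operatorname{corr}(X_0,X_d)\ge0$, define the *correlation length* and the *effective length* by
$$\ell=\sum_{d\in\mathbb Z}\rho_d=\Big(\sum_j a_j\Big)^2\ge1,\qquad N=\frac n\ell .$$
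We use two conditions on the shape of the filter.

**Assumption 2 (Exponential envelope with constant $M$).** After a shift of the index, $a_j\le M\ell^{-1/2}e^{-|j|/(M\ell)}$ for all $j$.

**Assumption 3 (Log-concavity).** The support of $(a_j)$ is an interval, and $a_j^2\ge a_{j-1}a_{j+1}$ for all $j$.

Our bounds are uniform, so the filter may depend on $n$ in any way. As $\tau_n$ depends only on ranks, the results also hold for strictly increasing transformations of $X$, such as log-normal series.

**Example 1 (AR(1)).** For $0\le k<1$, take $a_j\propto k^j$ for $j\ge0$. Then $\ell=(1+k)/(1-k)$.

**Example 2 (SMA).** For $q\ge1$, take $a_j=q^{-1/2}$ for $0\le j<q$. Then $\ell=q$.

**Example 3 (ARMA).** The family considered in [GTV25] consists, up to scale, of the stationary solutions of
$$X_i=kX_{i-1}+\epsilon_i+\dots+\epsilon_{i-q+1}.$$
Its filter is proportional to the convolution of the two previous ones. Convolution preserves log-concavity [KG71], so all three examples satisfy Assumptions 1 and 3. The same is true of iterated moving averages and of white noise smoothed by a triangular or Gaussian kernel.

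## 3. Distance to the Gaussian distribution for ARMA and related processes

This section contains the statements. Their proofs are in Appendix A. We begin by relating the two shape conditions.

**Lemma 1 (Log-concave filters).** *Under Assumptions 1 and 3, Assumption 2 holds with an absolute constant $M$, and $1-\rho_d\le M^2|d|/\ell$ for all $d$.*

The coefficients of the expansion come from Hoeffding's decomposition [Hoe48] of the sign kernel. Put
$$g=2\Phi-1,\qquad g_i=g(X_i),\qquad h(x,y)=\operatorname{sgn}(y-x)-g(y)+g(x).$$

**Definition 1 (Long-run coefficients).** With $\kappa$ denoting joint cumulants and all sums running over $\mathbb Z$, let
$$v=\sum_b\mathbb E[g_0g_b]=\frac2\pi\sum_b\arcsin\frac{\rho_b}2,\qquad \psi(y)=\sum_b\mathbb E[g_b\,h(X_0,y)],$$
$$K_2=\sum_i\mathbb E[\psi(X_0)\psi(X_i)],\qquad K_3=\sum_{i,j}\mathbb E[\psi(X_0)g_ig_j],\qquad K_4=\sum_{b,i,j}\kappa(g_0,g_b,g_i,g_j),$$
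$$K=-K_4+4K_3-8K_2,\qquad \Gamma=\frac{3K}{40\,v^2\ell}.$$

Note that $\ell/\pi\le v\le\ell/3$. For white noise, $\psi=g^2/2-1/6$, $K_2=1/45$, $K_3=2/45$ and $K_4=-2/15$, so $\Gamma=9/100$. The terms of $K$ have different signs and can be of comparable size. The next result shows that $K$ is nevertheless always positive.

**Proposition 1 (Sign of the correction).** *Under Assumption 1, the series above converge absolutely, and $1/500\le\Gamma\le C$ for an absolute constant $C$.*

**Theorem 1 (Uniform Edgeworth expansion).** *Let $\varepsilon>0$. There are constants $C$ and $N_0$, depending only on $M$ and $\varepsilon$, such that under Assumptions 1 and 2, whenever $N\ge N_0$,*
$$\Big|\sigma_n^2-\frac{4v}{3n}\Big|\le CN^{-2+\varepsilon}$$
*and*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\tau_n}{\sigma_n}\le x\Big)-\Phi(x)-\frac\Gamma N(x^3-3x)\varphi(x)\Big|\le CN^{-3/2+\varepsilon}.$$

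The exponent $3/2$ cannot be increased. For white noise, $\tau_n/\sigma_n$ takes its values in a lattice with span of order $n^{-3/2}$, so by Chebyshev's inequality it has an atom of at least that order.

Together, Proposition 1 and Theorem 1 determine $\Delta_n$ for large $N$. Log-concavity lets us cover all the other values of $N$, which gives the main result.

**Theorem 2 (Exact order of the error).** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 3, for every $n\ge2$,*
$$c\min\Big(1,\frac\ell n\Big)\le\Delta_n\le C\min\Big(1,\frac\ell n\Big).$$
*The same bounds hold for $\mathbb V(\tau_n)$. In particular, $\Delta_n/\mathbb V(\tau_n)$ lies between two positive absolute constants.*

**Corollary 2.1 (ARMA processes).** *There are absolute constants $c,C>0$ such that, in Example 3, for all $n\ge2$, $q\ge1$ and $0\le k<1$,*
$$c\min\Big(1,\frac qn+\frac1{n(1-k)}\Big)\le\Delta_n\le C\min\Big(1,\frac qn+\frac1{n(1-k)}\Big).$$
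*For arbitrary sequences $(k_n)$ and $(q_n)$, the normalized tau converges in distribution to $\mathcal N(0,1)$ if and only if $q_n/n\to0$ and $n(1-k_n)\to\infty$.*

The non-normality results of [GTV25] are the cases $q_n=1$ with $n(1-k_n)\to\log(1/k_{\rm tot})$, and $k_n=0$ with $\lim q_n/n>0$. Theorem 2 shows that the obstruction found there, a variance that does not vanish, is the only one in this class.

## 4. Consequences for trend tests

### 4.1 Level of the test

Suppose that the variance $\sigma_n^2$ is known. By symmetry and Theorem 1, the two-sided test with critical value $z>0$ has level
$$\mathbb P(|\tau_n|>z\sigma_n)=2(1-\Phi(z))-\frac{2\Gamma}N(z^3-3z)\varphi(z)+O(N^{-3/2+\varepsilon}).$$
Since $\Gamma\ge1/500$, the direction of the error does not depend on the filter. For fixed $z$ and large $N$, the test is conservative if $z>\sqrt3$ and rejects too often if $z<\sqrt3$. Thus the two-sided 5% test ($z\approx1.96$) is eventually conservative, while the one-sided 5% test ($z\approx1.645$) eventually exceeds its nominal level.

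### 4.2 For the AR(1) process

In terms of $k_{\rm tot}=k^{n-1}$,
$$N=n\tanh\frac{\log(1/k_{\rm tot})}{2(n-1)},$$
which tends to $\frac12\log(1/k_{\rm tot})$ under upsampling. For small $k_{\rm tot}$ the error along such a sequence therefore has order $1/\log(1/k_{\rm tot})$. This slow decay is consistent with the very small threshold $k_{\rm tot}=10^{-8}$ obtained by simulation in [GTV25], which corresponds to $N\approx9.2$.

### 4.3 For the SMA process

In terms of the relative window size $\alpha=q/(n+q-1)$, we have $N=1/\alpha-1+1/q$, so the error has order $\alpha$. The threshold $\alpha=0.1$ of [GTV25] corresponds to $N=9+1/q$. The two thresholds, which were calibrated separately, thus express nearly the same requirement: the series should span about nine correlation lengths.

## Discussion

For log-concave filters, the single ratio $\ell/n$ gives the order of both the variance of tau and its distance to the Gaussian. The rate is $\ell/n$ rather than $\sqrt{\ell/n}$ because tau is symmetric and its characteristic function stays small over a long range of frequencies. The rate is no faster because, for large $N$, the excess kurtosis is negative and of exact order $\ell/n$.

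These results have limits. We have not computed the constants in Theorems 1 and 2, so the value nine in Section 4 still rests on the simulations of [GTV25]. As in that paper, tau is normalized by its true variance, and estimating this variance adds an error that we do not study. Non-Gaussian innovations, filters of varying sign and long memory are not covered.

## A. Proofs

### A.1 Auxiliary lemmas

The constants $c,C>0$ may change from line to line. We write $s_{ij}=\|X_j-X_i\|_2\in(0,\sqrt2]$ for $i\ne j$. The first lemma serves for Proposition 1 and needs only Assumption 1.

**Lemma 2 (Variance reduction).** *Fix $b\in\mathbb Z$, $1\le\theta\le2$ and $0\le\omega\le2$. Put*
$$x_i=\rho_i,\qquad y_i=\rho_{i-b},\qquad u_i=y_i-\tfrac12\rho_bx_i,\qquad P_{ij}=\tfrac14(\theta x_ix_j+\omega u_iu_j).$$
*Suppose that $P_{ii}\le1/3$ for all $i$, and that $X^*$ is a centred Gaussian sequence with covariance $\rho_{i-j}-2P_{ij}$. Then*
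$$J_b(\theta,\omega):=\sum_{i,j}\big(\mathbb E[g_ig_j]-\mathbb E[g(X_i^*)g(X_j^*)]\big)\ge\frac{\ell^2}{2\pi}(0.539\,\theta-0.355\,\omega).$$
*The $(i,j)$ term is at most $C[\rho_{i-j}(z_i+z_j)+z_iz_j]$ in absolute value, where $z=x+y$. If $\omega=0$, one may take $z=x$.*

*Proof.* We have $g(x)=\mathbb E\operatorname{sgn}(x+\zeta)$ for $\zeta\sim\mathcal N(0,1)$. By the arcsine formula for the signs of two Gaussian variables, the $(i,j)$ term equals $\frac2\pi(\arcsin r-\arcsin r^*)$, where
$$r=\tfrac12\rho_{i-j},\qquad r^*=\lambda_i\lambda_j(r-P_{ij}),\qquad \lambda_i=(1-P_{ii})^{-1/2}\in\big[1,\sqrt{3/2}\big].$$
Here $r^*$ is the correlation of $X_i^*+\zeta$ and $X_j^*+\zeta'$, with independent noises. Since $\mathbb V(X_i^*)\le1$, we have $|r^*|\le1/2$. Write $r^*-r=U_{ij}-V_{ij}$, with the nonnegative terms
$$U_{ij}=r(\lambda_i\lambda_j-1)+\tfrac18\omega\rho_b\lambda_i\lambda_j(x_iy_j+y_ix_j),$$
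$$V_{ij}=\tfrac14\lambda_i\lambda_j\big[(\theta+\tfrac14\omega\rho_b^2)x_ix_j+\omega y_iy_j\big].$$
On $[-\frac12,\frac12]$ the derivative of $\arcsin$ lies in $[1,2/\sqrt3]$. This gives the termwise bound, hence absolute convergence, and also
$$2\pi J_b\ge4\sum_{i,j}\big(V_{ij}-\tfrac2{\sqrt3}U_{ij}\big).$$
From $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$ we get $\sum_{i,j}r(\lambda_i\lambda_j-1)\le\frac\ell2\sum_i\lambda_i^2P_{ii}$. Set $Z=\ell^{-1}\sum\lambda_ix_i$ and $Z'=\ell^{-1}\sum\lambda_iy_i$, which both lie in $[1,\sqrt{3/2}]$. Then $2\pi J_b\ge\theta A_1+\omega A_2$, where
$$A_1=\ell^2Z^2-\frac\ell{\sqrt3}\sum_i\lambda_i^2x_i^2,\qquad A_2=\ell^2\Big(Z'^2+\frac{\rho_b^2}4Z^2-\frac{2\rho_b}{\sqrt3}ZZ'\Big)-\frac\ell{\sqrt3}\sum_i\lambda_i^2u_i^2 .$$

*Bound on $A_1$.* Since $Z^2\ge2Z-1$,
$$A_1\ge\ell\sum_ix_i\big(2\lambda_i-1-\lambda_i^2x_i/\sqrt3\big).$$
The bracket increases with $\lambda_i$ on $[1,\sqrt{3/2}]$. Write $x_i=2\sin t$ with $0\le t\le\pi/6$. Then $\lambda_i\ge\sec t$, so the bracket is at least $2\sec t-1-\frac2{\sqrt3}\sin t\sec^2t$. This function has derivative
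$$\sec^3t\,\big[\sin2t-\tfrac2{\sqrt3}(1+\sin^2t)\big]<0,$$
and its value at $\pi/6$ is $\frac8{3\sqrt3}-1>0.539$. Hence $A_1\ge0.539\,\ell^2$.

*Bound on $A_2$.* The operator $(\rho_{i-j})$ is positive semidefinite with norm at most $\ell$, and $u_i=\operatorname{cov}(X_i,X_b-\frac12\rho_bX_0)$. Therefore
$$\sum_iu_i^2\le\ell\,\mathbb V(X_b-\tfrac12\rho_bX_0)=\ell\,(1-\tfrac34\rho_b^2).$$
On $[1,\sqrt{3/2}]^2$, the quadratic form in $A_2$ is nondecreasing in $Z'$ and nonincreasing in $Z$. Taking $Z'=1$ and $Z=\sqrt{3/2}$, and using $\lambda_i^2\le3/2$, we find
$$\frac{A_2}{\ell^2}\ge1-\frac{\sqrt3}2-\sqrt2\,\rho_b+\frac38(1+\sqrt3)\rho_b^2\ge\frac53-\frac{7\sqrt3}6>-0.355.\qquad\square$$

The next three lemmas concern filters of finite range, in the following setting.

> **(F)** Assumption 1 holds, and $a_j=0$ for $|j|>m$, where $1\le m\le A\ell\log N$ for a fixed $A$. The effective length $N$ is sufficiently large.

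Constants may depend on $A$ and on the fixed parameters $p$ and $\delta$ below. The notation $\tilde O$ hides such a constant times a fixed power of $\log N$. For instance, $m/n=\tilde O(N^{-1})$.

Given a list of time indices, possibly with repetitions, link two entries if they differ by at most $2m$. Call the connected components *clusters*. The groups of variables $X_i$ attached to the different clusters are independent. For fixed $s$,
$$\text{the proportion of lists in }\{1,\dots,n\}^s\text{ with }r\text{ clusters is }O((m/n)^{s-r})=\tilde O(N^{r-s}).\tag{A1}$$

**Lemma 3 (Cumulants).** *Under (F), the cumulants $\kappa_r$ of $\tau_n$ vanish for odd $r$ and satisfy $|\kappa_r|\le r!\,(Cm/n)^{r-1}$ for all $r$. Moreover,*
$$\kappa_2=\frac{4v}{3n}+\tilde O(N^{-2}),\qquad \kappa_4=-\frac{16K}{5n^3}+\tilde O(N^{-4}).$$

*Proof.* Odd cumulants vanish by symmetry. A dependency graph for a family of variables is a graph in which any two disjoint subfamilies joined by no edge are independent. By [FMN16], if $V$ variables bounded by $1$ have a dependency graph of maximal degree $d$, then the $r$-th cumulant of their sum is at most $2^{r-1}r^{r-2}V(d+1)^{r-1}$ in absolute value. Apply this to the $\binom n2$ signs, joining two pairs when they have endpoints within distance $2m$. Then $d+1\le Cmn$, and the general bound follows.

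Now write $\tau_n=L+D$, where
$$L=\frac2n\sum_iw_ig_i,\qquad w_i=\frac{2i-n-1}{n-1},\qquad D=\frac1{n(n-1)}\sum_{i,j}\operatorname{sgn}(j-i)\,h(X_i,X_j).$$
The function $g$ has Gaussian mean zero, and so does $h$ in each argument separately.

Expand $\kappa_4$ by multilinearity. A joint cumulant with $f$ copies of $D$ and $4-f$ copies of $L$ is an average of bounded terms over lists of $s=4+f$ indices. For each list, form a multigraph on its $r$ clusters, with one edge for each factor $h$. The term vanishes if this multigraph is disconnected, by independence. It also vanishes if some cluster has a single entry, because every mixed moment involving that entry is zero. Nonzero terms therefore satisfy $r\le f+1$ and $2r\le4+f$. By (A1), up to $\tilde O(N^{-4})$, only three patterns remain.

- $f=0$, $r=1$. The four factors $g$ lie in one cluster.
- $f=1$, $r=2$. One endpoint of $h$ lies with one factor $g$, and the other endpoint with two. There are $6$ such arrangements.
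- $f=2$, $r=3$. One cluster contains an endpoint of each $h$, and each remaining endpoint lies with one factor $g$. There are $8$ such arrangements.

In the last two patterns, all four factors are centred and every covariance between an $h$ and another factor vanishes. The cumulant is then the expectation of the product.

Choose one reference index in each cluster, and evaluate the weights $w_i$ and $\operatorname{sgn}(j-i)$ at the reference indices. Discard the configurations in which reference indices are within $Cm$ of one another or of the boundary. These changes cost $O((m/n)^4)$. Summing over the offsets within the clusters then gives $K_4$, $K_3$ and $K_2$ respectively. Indeed, a cluster made of one $g$ and one endpoint of an $h$ produces $\psi$ at the other endpoint, and offsets that do not form a cluster contribute zero to the sums in Definition 1.

The sums over reference indices are Riemann sums, with error $O(m/n)$. Let $w(t)=2t-1$ and
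$$\tilde w(t)=\int_0^1\operatorname{sgn}(t-t')\,w(t')\,dt'=\tfrac12(w(t)^2-1).$$
Up to $\tilde O(N^{-4})$, we obtain
$$\kappa(L,L,L,L)=\frac{16K_4}{n^3}\int_0^1w^4=\frac{16K_4}{5n^3},$$
$$\kappa(L,L,L,D)=\frac{6\cdot8K_3}{n^3}\int_0^1w^2\tilde w=-\frac{16K_3}{5n^3},$$
$$\kappa(L,L,D,D)=\frac{8\cdot4K_2}{n^3}\int_0^1\tilde w^2=\frac{64K_2}{15n^3}.$$
Adding these with weights $1$, $4$ and $6$ gives the formula for $\kappa_4$.

For $\kappa_2$, the lists have $s=2+f$ entries, and $2r\le s$. Terms with $f\ge1$ therefore contribute $\tilde O(N^{-2})$. The same summation gives $\mathbb V(L)=\frac{4v}n\int_0^1w^2+\tilde O(N^{-2})$. $\square$

**Lemma 4 (Small shifts).** *Assume (F). Let $p$ be a fixed even integer, let $N^{-2}\le\eta\le1$, and let $t_{ij}$ be real numbers with $|t_{ij}|\le\eta s_{ij}$. Put $\Lambda=\min(N,N^2\eta)$ and*
$$W=\operatorname{avg}\big[\operatorname{sgn}(X_j-X_i+t_{ij})-\operatorname{sgn}(X_j-X_i)\big].$$
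*Then*
$$\Big\|W-\sqrt{2/\pi}\,\operatorname{avg}\frac{t_{ij}}{s_{ij}}\Big\|_p=\tilde O\big(\eta^3+\eta\Lambda^{-1/2}\big).$$

*Proof.* The $(i,j)$ summand has mean $g(t_{ij}/s_{ij})=\sqrt{2/\pi}\,t_{ij}/s_{ij}+O(\eta^3)$. After centring, it is bounded in absolute value by
$$H_{ij}=2\cdot\mathbf 1\{|X_j-X_i|\le\eta s_{ij}\}+\eta\le3.$$
We have $\mathbb EH_{ij}\le C\eta$. The same bound holds if one of $X_i,X_j$ is fixed and the other is integrated against $\varphi$.

Expand $\mathbb E(W-\mathbb EW)^p$ as an average over $p$ pairs, and regard these pairs as the edges of a multigraph on the clusters of their $2p$ endpoints. The expectation factorizes over the connected components. It vanishes if a component has only one edge.

Consider a component with $r$ clusters and $f\ge2$ edges, so that $f\ge r-1$. If $r=1$, its expectation is $O(\eta)$. If $r\ge2$, keep the factors $H_{ij}$ of a spanning tree, bound the others by $3$, and integrate out the leaves one at a time. This gives $O(\eta^{r-1})$.

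By (A1), the component also contributes a factor $\tilde O(N^{r-2f})$ to the proportion of lists. After division by $\eta^f$, its total contribution is, up to constants and logarithms,
$$N^{-1}(N^2\eta)^{-(f-1)}\quad\text{if }r=1,\qquad N^{-(r-2)}(N^2\eta)^{-(f-r+1)}\quad\text{if }r\ge2 .$$
Both quantities are at most $\Lambda^{-(f-1)}\le\Lambda^{-f/2}$. Multiplying over the components and summing over the finitely many multigraphs gives $\mathbb E(W-\mathbb EW)^p=\tilde O(\eta^p\Lambda^{-p/2})$. $\square$

The next lemma controls frequencies beyond the reach of the cumulant series. Its proof is a finite-difference form of Gaussian integration by parts. Like Weyl differencing and the symmetrization method of [Göt79], it uses the fact that the statistic involves only pairs of observations.

**Lemma 5 (High frequencies).** *Assume (F) and fix $0<\delta\le1/20$. Then $|\mathbb Ee^{\mathrm i\xi\tau_n}|\le CN^{-2}$ for $N^{1/2+\delta}\le|\xi|\le N^{2-\delta}$.*

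*Proof.* Fix an even integer $p\ge6/\delta$.

*Step 1: shifts that change the phase by about $\pi$.* Choose intervals $I_1,\dots,I_{2p}$, each of $\lfloor n/(20p)\rfloor$ integers, whose $m$-neighbourhoods are disjoint and contained in $[1,n/4]$. Adding $1$ to each innovation indexed by $I_b$ adds $f_i^b=\sum_{u\in I_b}a_{i-u}\ge0$ to $X_i$. The sequences $f^b$ have disjoint supports. By Cauchy-Schwarz,
$$|f_j^b-f_i^b|\le\sqrt{4m+2}\;s_{ij}.\tag{A2}$$
Put $\mu_b=\sqrt{2/\pi}\operatorname{avg}[(f_j^b-f_i^b)/s_{ij}]$. Since $w_i\le-1/2$ on the support of $f^b$,
$$\operatorname{avg}(f_j^b-f_i^b)=\frac2n\sum_iw_if_i^b\le-\frac{|I_b|}n\sqrt\ell .$$
We have $s_{ij}=\sqrt2$ except for a proportion $O(m/n)$ of the pairs. By (A2), these exceptional pairs contribute $O(m^{3/2}/n)=\tilde O(\sqrt\ell/N)$ to either average. Hence $|\mu_b|\ge c\sqrt\ell$.

Set $\theta_b=\pi/(\xi\mu_b)$. Let $S_b$ be the operator, acting on functions of the innovations, that adds $\theta_b$ to $\epsilon_u$ for every $u\in I_b$. Define
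$$Q(t)=1-\Big(\frac{1-t}2\Big)^p=\sum_{z=0}^pQ_zt^z,\qquad \mathcal Q=\prod_{b=1}^{2p}Q(S_b).$$

*Step 2: $\mathcal Q$ almost preserves expectations.* The operator $S_b$ is a translation of Euclidean length $|\theta_b|\sqrt{|I_b|}\le C\sqrt N/|\xi|\le CN^{-\delta}$. Move the $p$ differences onto the one-dimensional Gaussian density in the direction of this translation. For bounded $F$, this gives
$$|\mathbb E(1-S_b)^pF|\le(CN^{-\delta})^p\,\|\varphi^{(p)}\|_{L^1}\sup|F| .$$
Each $Q(S_b)$ has norm at most $2$ for the supremum norm. Telescoping the product therefore yields
$$\mathbb E\,\mathcal Qe^{\mathrm i\xi\tau_n}=\mathbb Ee^{\mathrm i\xi\tau_n}+O(N^{-6}).\tag{A3}$$

*Step 3: $\mathcal Q$ almost annihilates $e^{\mathrm i\xi\tau_n}$.* For $z\in\{0,\dots,p\}^{2p}$, put
$$R(z)=\xi\Big(\prod_bS_b^{z_b}\tau_n-\tau_n\Big)-\pi\sum_bz_b .$$
Apply Lemma 4 with $t_{ij}=\sum_bz_b\theta_b(f_j^b-f_i^b)$. By (A2), we may take $\eta=C\sqrt{\log N}/|\xi|$, so that $\Lambda\ge N^\delta$. By the choice of $\theta_b$, we have $\xi\sqrt{2/\pi}\operatorname{avg}(t_{ij}/s_{ij})=\pi\sum_b z_b$. Hence $\|R(z)\|_p=\tilde O(N^{-\delta/2})$. Now
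$$\mathcal Qe^{\mathrm i\xi\tau_n}=e^{\mathrm i\xi\tau_n}\sum_z\Big(\prod_b(-1)^{z_b}Q_{z_b}\Big)e^{\mathrm iR(z)}.$$
Because the $f^b$ have disjoint supports, $R(z)$ is a sum of terms that each depend on at most two coordinates of $z$. For $r<p$, the power $R(z)^r$ is then a sum of terms that each omit at least one of the $2p$ coordinates. Summation over an omitted coordinate produces the factor $Q(-1)=0$.

The Taylor polynomial of degree $p-1$ of $e^{\mathrm iR}$ therefore contributes nothing, and
$$\mathbb E\big|\mathcal Qe^{\mathrm i\xi\tau_n}\big|\le C\sum_z\mathbb E|R(z)|^p=\tilde O(N^{-3}).$$
Together with (A3), this proves the lemma. $\square$

### A.2 Proofs of the results of Section 3

**Proof of Lemma 1.** Shift the index so that $a_0=\max_ja_j$. The set $\{j:a_j>a_0/2\}$ is an interval containing $0$. Let $r$ be its cardinality. Then $a_{\pm r}\le a_0/2$, and log-concavity gives $a_j\le2a_02^{-|j|/r}$ for all $j$. Up to absolute constants, $\sqrt\ell=\sum a_j$ is therefore of order $ra_0$, and $1=\sum a_j^2$ is of order $ra_0^2$. So $r$ is of order $\ell$ and $a_0$ is of order $\ell^{-1/2}$, which proves Assumption 2.

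The sequence $(a_j)$ is unimodal, with total variation $2a_0$. Hence
$$1-\rho_d=\tfrac12\sum_j(a_{j+d}-a_j)^2\le\tfrac12a_0\sum_j|a_{j+d}-a_j|\le|d|\,a_0^2\le M^2|d|/\ell.\qquad\square$$

**Proof of Proposition 1.** We use Plackett's identity [Pla54]: the derivative of a nondegenerate Gaussian density with respect to an off-diagonal covariance $r_{12}$ equals its mixed derivative $\partial_1\partial_2$.

Put $\beta_b=\arcsin(\rho_b/2)\le\pi/6$. Define a measure $\nu$ on pairs $(b,\beta)$, of total mass $v$, by
$$\int F\,d\nu=\frac2\pi\sum_b\int_0^{\beta_b}F(b,\beta)\,d\beta .$$

*Step 1: a formula for $\psi$.* Let $s_\beta=1/(2\cos^2\beta)\in[\frac12,\frac23]$, and let
$$\chi_\beta(y)=\frac{\sqrt2\cos\beta}{\sqrt{\cos2\beta}}\exp\Big(-\frac{y^2}{2\cos2\beta}\Big).$$
This is the density of $\mathcal N(0,1-s_\beta)$ relative to $\mathcal N(0,1)$. If $(Y,X_0)$ is a standard Gaussian pair with correlation $t$, Plackett's identity gives
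$$\partial_t\,\mathbb E[\operatorname{sgn}Y\operatorname{sgn}(y-X_0)]=-\frac2{\pi\sqrt{1-t^2}}\exp\Big(-\frac{y^2}{2(1-t^2)}\Big).$$
The expectation is $0$ at $t=0$, and equals $\mathbb E[g_b\operatorname{sgn}(y-X_0)]$ at $t=\rho_b/\sqrt2$. Substituting $t=\sqrt2\sin\beta$ and summing over $b$, we get
$$\psi=\int(1-\chi_\beta)\,d\nu.\tag{A4}$$

*Step 2: the term $K_2$.* By (A4), $\psi(X_0)$ is centred and
$$\mathbb E\psi(X_0)^2=\iint\big[(1-s_\beta s_{\beta'})^{-1/2}-1\big]\,d\nu\,d\nu .$$
The integrand increases in $\beta$ and in $\beta'$. Its average over $[0,\beta_b]\times[0,\beta_{b'}]$ is thus at most its average over $[0,\pi/6]^2$. The white noise case shows that the latter is $(1/45)/(1/3)^2=1/5$. The Hermite expansion of $\psi$ gives $0\le\mathbb E[\psi(X_0)\psi(X_i)]\le\rho_i\,\mathbb E\psi(X_0)^2$. Therefore
$$0\le K_2\le\frac{\ell v^2}5\le\frac{v\ell^2}{15}.\tag{A5}$$

*Step 3: the term $K_3$.* Under the probability measure with density $\chi_\beta(X_0)$, the sequence $X$ is centred Gaussian with covariance $\rho_{i-j}-s_\beta\rho_i\rho_j$. This is the situation of Lemma 2 with $\theta=\sec^2\beta\le4/3$ and $\omega=0$, and $P_{ii}\le1/3$ holds. By (A4),
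$$K_3=\int J_b(\sec^2\beta,0)\,d\nu.\tag{A6}$$

*Step 4: the term $K_4$.* Form $Y_1,\dots,Y_4$ from $X_b,X_0,X_i,X_j$ by adding four independent standard Gaussian noises and dividing by $\sqrt2$. The joint cumulant of their signs is $\kappa(g_b,g_0,g_i,g_j)$.

Replace $Y_1$ by $Y_1(t)=tY_1+\sqrt{1-t^2}\,\zeta$, where $\zeta$ is a further independent standard Gaussian. The expectation of the product of the four signs vanishes at $t=0$. Differentiate it by Plackett's identity, integrate over $t\in[0,1]$, and subtract the three products of covariances. The cumulant becomes a sum of three terms, one for each partner of $Y_1$. With $\sin\beta=t\rho_b/2$, the term for $Y_2$ is
$$\frac2\pi\int_0^{\beta_b}\big(\mathbb E[g_ig_j\mid Y_1(t)=Y_2=0]-\mathbb E[g_ig_j]\big)\,d\beta .$$
This term is zero if $\rho_b=0$. Otherwise, project $X$ on the orthonormal variables $Y_2$ and $(Y_1(t)-Y_2\sin\beta)/\cos\beta$. The conditional covariance of $X$ is then seen to be $\rho_{i-j}-2P_{ij}$, with
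$$\theta=1,\qquad \omega=\frac{t^2}{\cos^2\beta}=\frac{\tan^2\beta}{\sin^2\beta_b}\le\frac43 .$$

We check that $P_{ii}\le1/3$. As $\omega$ increases with $t$, we may take $t=1$. For $Y=t_1Y_1+t_2Y_2$, put $V=\mathbb V(t_1X_b+t_2X_0)\le2(t_1^2+t_2^2)$. Then $\operatorname{cov}(X_i,Y)^2\le V/2$ and $\mathbb V(Y)=\frac12(V+t_1^2+t_2^2)\ge3V/4$. The projection of $X_i$ therefore has variance $2P_{ii}\le2/3$.

So Lemma 2 applies. By stationarity, the three terms have the same sum over $(b,i,j)$, and
$$-K_4=3\int J_b(1,\omega)\,d\nu.\tag{A7}$$

*Step 5: convergence and the upper bound.* For a list of indices, let $\mathcal T$ be the sum, over the spanning trees on its entries, of the product of the correlations along the edges. Step 2 and the termwise bound of Lemma 2 give
$$|\kappa(g_0,g_b,g_i,g_j)|\le C\,\mathcal T(0,b,i,j),\quad |\mathbb E\psi(X_0)g_ig_j|\le C\ell\,\mathcal T(0,i,j),\quad |\mathbb E\psi(X_0)\psi(X_i)|\le C\ell^2\rho_i.\tag{A8}$$
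These bounds also justify the rearrangements above. All the series converge absolutely and $|K|\le C\ell^3$, so $\Gamma\le C$.

*Step 6: the lower bound.* By convexity of the tangent,
$$\omega=\tan^2\beta+\frac{\tan^2\beta}{\tan^2\beta_b}\le\tan^2\beta+\frac{\beta^2}{\beta_b^2}.$$
Put $c_0=0.539$ and $c_1=0.355$. Lemma 2, (A6) and (A7) yield
$$-K_4+4K_3\ge\frac{\ell^2}{2\pi}\int\Big[7c_0+(4c_0-3c_1)\tan^2\beta-3c_1\frac{\beta^2}{\beta_b^2}\Big]d\nu\ge\frac{7c_0-c_1}{2\pi}\,v\ell^2 .$$
With (A5), this gives
$$K\ge\Big(\frac{3.418}{2\pi}-\frac8{15}\Big)v\ell^2>\frac{v\ell^2}{100}.$$
Since $\ell/v\ge3$, we conclude that $\Gamma\ge9/4000>1/500$. $\square$

**Proof of Theorem 1.** *Step 1: finite range.* Assume (F). Lemma 3 gives the variance estimate, and in particular $\sigma_n^2$ is of order $1/N$.

For $|t|\le N^{1/10}$ we have $|t|m/(n\sigma_n)=o(1)$. The cumulant series therefore converges, and by analyticity its exponential is the characteristic function. By Lemma 3, the terms of order at least six sum to $\tilde O(t^6N^{-2})$, and
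$$\frac{\kappa_4}{24\sigma_n^4}=-\frac\Gamma N+\tilde O(N^{-2}).$$
In this range of $t$, it follows that
$$\Big|\mathbb Ee^{\mathrm it\tau_n/\sigma_n}-e^{-t^2/2}\Big(1-\frac\Gamma Nt^4\Big)\Big|=\tilde O(N^{-2})\,(t^4+t^8)\,e^{-t^2/2}.$$

The function $\hat G(t)=e^{-t^2/2}(1-\Gamma t^4/N)$ is the Fourier-Stieltjes transform of $G(x)=\Phi(x)+\frac\Gamma N(x^3-3x)\varphi(x)$, whose derivative is uniformly bounded. Esseen's smoothing inequality [Fel71, XVI.3] states that
$$\sup_x|\mathbb P(\tau_n/\sigma_n\le x)-G(x)|\le\frac1\pi\int_{-T}^T\frac{|\mathbb Ee^{\mathrm it\tau_n/\sigma_n}-\hat G(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi T}.$$
Take $\delta=\min(\varepsilon,1/20)$ and $T=\sigma_nN^{2-\delta}$. On $N^{1/10}\le|t|\le T$, Lemma 5 applies with $\xi=t/\sigma_n$, and $\hat G(t)=O(N^{-2})$. The integral is thus $\tilde O(N^{-2})$, and the last term is $O(N^{-3/2+\delta})$. This proves the theorem under (F).

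*Step 2: truncating the filter.* Now let Assumption 2 hold. It implies $\rho_d\le Ce^{-c|d|/\ell}$. Put $m=\lceil A\ell\log N\rceil$, and let $a'$ be the restriction of $a$ to $[-m,m]$, rescaled to unit Euclidean norm. Primes refer to the process built from $a'$ and the same innovations. For $A=A(M)$ and $N$ large enough,
$$\|a-a'\|_2\le N^{-40},\qquad \|a-a'\|_1\le\sqrt\ell\,N^{-40},\qquad \sum_{|d|>m}\rho_d\le\ell N^{-40},\qquad \rho'\le4\rho .$$
By Young's inequality, $\|\rho-\rho'\|_1\le3\ell N^{-40}$. Hence $\ell'/\ell$ and $v'/v$ are $1+O(N^{-40})$, and $X'$ satisfies (F) with constant $2A$.

By (A4), the function $\psi$ and its Lipschitz constant are $O(\ell)$, and truncation changes $\psi$ uniformly by $O(\ell N^{-40})$. Consider the terms of $K_2,K_3,K_4$ in which some index exceeds $3m$ in absolute value. Every spanning tree then has an edge longer than $m$. By (A8), these terms sum to $O(\ell^3N^{-40})$ for either process.

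In $K_r$ there remain $O(m^{r-1})$ terms. Each changes by $O(\ell^{4-r}N^{-40})$, because $g$ is bounded and Lipschitz and $\|X_i-X_i'\|_2\le N^{-40}$. Therefore $\Gamma'-\Gamma=O(N^{-39})$.

*Step 3: comparing the statistics.* We have $\rho_d\le1/2$ for $d\ge C\ell$. For any $d\ge1$ and $r=\lceil C\ell/d\rceil$, the triangle inequality gives $1\le\|X_{rd}-X_0\|_2\le r\|X_d-X_0\|_2$. Thus
$$s_{ij}\ge c\min\big(1,(j-i)/\ell\big).$$
The pairs with $j-i\le\ell N^{-20}$ form a proportion $O(N^{-21})$ of all pairs. For the others, $s_{ij}\ge cN^{-20}$, so the angle in $L^2$ between $X_j-X_i$ and $X_j'-X_i'$ is $O(N^{-20})$. Their signs differ with probability equal to this angle divided by $\pi$.

It follows that $\mathbb E|\tau_n-\tau_n'|$ and $|\sigma_n^2-\sigma_n'^2|$ are $O(N^{-20})$, and hence that
$$\mathbb E|\tau_n/\sigma_n-\tau_n'/\sigma_n'|=O(N^{-18}).$$
By Markov's inequality, the normalized statistics differ by more than $N^{-9}$ with probability $O(N^{-9})$. Since $G$ is uniformly Lipschitz, both conclusions of Step 1 pass from $X'$ to $X$. $\square$

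**Proof of Theorem 2.** By Lemma 1, Theorem 1 applies with $\varepsilon=1/4$ and absolute constants. With Proposition 1, it gives $c/N\le\Delta_n\le C/N$ and $c/N\le\sigma_n^2\le C/N$ for $N$ at least some absolute constant $N_1$. For the lower bound on $\Delta_n$, evaluate the expansion at $x=1$.

Suppose now that $N<N_1$. The upper bounds are trivial. As in [GTV25], we use $|\tau_n|\le1$, which implies $\Delta_n\ge1-\Phi(1/\sigma_n)$. It is therefore enough to show that $\sigma_n\ge c$.

The sequence $\rho$ is even and, as a convolution of log-concave sequences, log-concave. So $\gamma_d=1-\rho_d$ is nondecreasing for $d\ge0$. With $Z=(X_n-X_1)/\sqrt{2\gamma_{n-1}}$,
$$\sigma_n\ge\mathbb E[\tau_nZ]=\sqrt{\frac2\pi}\operatorname{avg}\frac{(\gamma_{n-i}-\gamma_{n-j})+(\gamma_{j-1}-\gamma_{i-1})}{2\sqrt{\gamma_{n-1}\gamma_{j-i}}}\ge\frac1{\sqrt{2\pi}}\operatorname{avg}\frac{\gamma_{j-1}-\gamma_{i-1}}{\gamma_{n-1}}.\tag{A9}$$
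Put $d=\lfloor n/2\rfloor$. By monotonicity and the triangle inequality, $\gamma_{n-1}\le\gamma_{2d}\le4\gamma_d$.

Let $\eta=\frac14\min(1,M^{-2}N_1^{-1})$. We claim that $\gamma_u\le\gamma_d/2$ for $0\le u\le\eta d$. If $\gamma_d\ge1/2$, this holds because Lemma 1 gives $\gamma_u\le1/4$. If $\gamma_d<1/2$, log-concavity gives
$$\gamma_u\le-\log\rho_u\le-\frac ud\log\rho_d\le2\eta\gamma_d\le\frac{\gamma_d}2 .$$
There are at least $\eta n^2/6$ pairs with $i-1\le\eta d$ and $j-1\ge d$. For each of them, the last ratio in (A9) is at least $1/8$. For all other pairs it is nonnegative. Hence $\sigma_n\ge c$. $\square$

**Proof of Corollary 2.1.** The sequence $p_j=a_j/\sqrt\ell$ is the law of $U+V$, where $U$ is uniform on $\{0,\dots,q-1\}$ and $V$ is independent of $U$, with $\mathbb P(V=j)=(1-k)k^j$. Put $\ell_*=q+1/(1-k)$. On the one hand,
$$\frac1\ell=\sum_jp_j^2\le\max_jp_j\le\min\Big(\frac1q,\,1-k\Big)\le\frac2{\ell_*}.$$
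On the other hand, $\mathbb E(1+U+V)\le\ell_*$. By Markov's inequality, at least half of the mass of $(p_j)$ is carried by at most $2\ell_*$ points. Cauchy-Schwarz then gives $1/\ell\ge1/(8\ell_*)$.

Thus $\ell_*/2\le\ell\le8\ell_*$, and Theorem 2 gives the stated bounds. Since $\Phi$ is continuous, convergence in distribution to $\mathcal N(0,1)$ is equivalent to $\Delta_n\to0$. $\square$
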